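# VaR-Optimal Reinsurance of Independent Policies Can Have Infinitely Many Layers

Claude

*Autonomous unpublished manuscript*

**Abstract** For a single loss, value-at-risk (VaR) and the expected value premium principle lead to a treaty with one truncated layer. This paper asks how many layers are needed when the same treaty, with an increasing and left-continuous retained loss, is applied to each of $n\ge2$ independent and identically distributed policies. Each loss is assumed to have atoms at $0$ and at the policy limit $1$, and a Lipschitz density bounded away from zero in between. Let $c_0$ be the VaR of the portfolio before reinsurance. For all large safety loadings, every optimal treaty has one layer if $n-1<c_0<n$ and two layers if $0<c_0<1$. Suppose instead that $1<c_0<n-1$ and that $c_0$ satisfies a Diophantine condition, as almost every number does. Then, for all loadings outside a set of finite Lebesgue measure, every optimal treaty has infinitely many layers. Its deductibles lie on an orbit of an irrational rotation, and the losses on which it pays nothing form a nowhere dense set of positive measure.

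**Keywords** Diophantine approximation, expected value premium principle, independent policies, optimal reinsurance, truncated stop-loss, VaR.

## 1 Introduction

A reinsurance treaty divides a loss $X\ge0$ into a ceded part $f(X)$ and a retained part $I_f(X)=X-f(X)$. Under the expected value premium principle it costs $(1+\beta)E[f(X)]$, where $\beta>0$ is the safety loading. We measure the insurer's risk by
$$\mathrm{VaR}_\alpha(Y)=\inf\{y:P(Y>y)\le\alpha\},\qquad 0<\alpha<1.$$
Two standard families of treaties are
$$\mathcal H=\{f:0\le f(x)\le x,\ f\text{ and }I_f\text{ are increasing}\},$$
$$\mathcal L=\{f:0\le f(x)\le x,\ I_f\text{ is increasing and left-continuous}\}.$$
By a *layer* we mean a truncated stop-loss function $(x-d)\mathbf 1_{\{d<x\le b\}}$ with deductible $d$, where $0\le d<b\le\infty$.

For one loss, the optimality of a single layer under ruin probability and VaR criteria was established in [1–3]. Zheng, Cui and Yang [4] treated all left-continuous distortion functions with finitely many convex or concave pieces. They showed that the minimum over $\mathcal L$, whenever it is attained, is attained by finitely many layers on disjoint intervals. This raises a question. Does the finiteness come from the simplicity of the risk measure, or from the fact that there is only one policy?

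To answer it, let $X_1,\dots,X_n$, $n\ge2$, be independent copies of $X$, and apply the same treaty to each. Write
$$S_I=\sum_{i=1}^nI(X_i),\qquad V(I)=\mathrm{VaR}_\alpha(S_I),\qquad \pi(I)=nE[X-I(X)].$$
Minimizing the VaR of the insurer's total payment is the problem
$$\min_{f\in\mathcal L}\{V(I_f)+(1+\beta)\pi(I_f)\}.\tag{1}$$

Several related problems have been studied. Cai and Wei [5] obtained stop-loss treaties for positively dependent risks under criteria that respect the convex order. Guerra and de Moura [6] derived optimality conditions for separate treaties under concave expected utility. Acciaio, Albrecher and García Flores [7] treated contracts that may depend on the whole vector of losses. Boonen, Han, Liu and Wang [8] studied the VaR of a sum of ceded losses in $\mathcal H$, under worst-case dependence or, for independent risks, under a normal approximation. We know of no earlier description of the exact solutions of (1).

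We show that finiteness can fail for VaR with only three policies. Each layer creates an atom in the retained loss, and sums of atoms make further layers profitable. For policies with a limit and large loadings, this process stops after one or two layers at the two ends of the range of the portfolio's VaR. In between, it typically never stops. The main difficulty is that the insurer chooses the VaR itself, and could choose a rational multiple of the limit at which the process closes up. We prove that this happens only for a small set of loadings. The idea of discarding nearly resonant parameters is borrowed from small divisor theory [9].

Section 2 states the results, Section 3 proves them, and Section 4 concludes. One lemma is proved in the appendix.

## 2 The Main Results

### 2.1 Preparation Work

We write $|A|$ for the Lebesgue measure of a set, $\langle t\rangle$ for the fractional part of $t$, and $\|t\|$ for the distance from $t$ to $\mathbb Z$. The policy limit is the unit of money.

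**Assumption A** We have $0\le X\le1$, $p_0=P(X=0)>0$ and $p_1=P(X=1)>0$. On $D=(0,1)$ the law of $X$ has a density $p$ that is Lipschitz and bounded away from zero.

Proposition 2.7 uses the following alternative. In this subsection either assumption may hold.

**Assumption B** We have $E[X]<\infty$ and $P(X=0)>0$. On $D=(0,\infty)$ the law of $X$ has a positive density.

A *retention* is a Borel function $I$ on the closure of $D$ with $0\le I(x)\le x$. With $\tau=1/(1+\beta)$, the objective in (1) is a positive multiple of
$$\tau V(I)+\pi(I).\tag{2}$$

By Helly's theorem, a minimizing sequence of increasing retentions has a pointwise convergent subsequence. Under this convergence $\pi$ is continuous and $V$ is lower semicontinuous. So (2) has a minimizer among increasing retentions. After a change at countably many points it is left-continuous on $D$, and we call any such minimizer *optimal*. Under Assumption B, the optimal retentions are those of the solutions of (1). Under Assumption A, the same holds once all optimal retentions are known to be left-continuous at $1$.

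A *competitor* is a retention $J$, not necessarily increasing, which under Assumption A also satisfies $J(1)=1$. Let $\nu$ be a finite mixture of laws of $J(X)$ for competitors $J$. Then $\nu$ is stochastically smaller than the law of $X$, and under Assumption A it gives mass $p_1$ to $1$. Composing its quantile function with the distribution function of $X$ therefore gives an increasing competitor with law $\nu$. In particular, no competitor does better than an optimal retention.

The next proposition is a Lagrange multiplier rule. Linearization arguments of this kind appear in [6, 7].

**Proposition 2.1** *Let $I$ be an optimal retention that is also a competitor. Put $c=V(I)$, and let $\sigma$ be the law of $c-\sum_{i=2}^nI(X_i)$. Suppose that*
$$P\big(X_1\in D,\ S_I-I(X_1)\le c<S_I\big)>0.\tag{3}$$
*Then there is $\kappa\ge0$ such that, for every $x\in D$, the point $I(x)$ maximizes*
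$$\Psi(r)=r+\kappa\,\sigma([r,\infty))$$
*over $0\le r\le x$.*

*Proof* For a competitor $J$, put
$$A(J)=E[J(X)-I(X)],\qquad B(J)=E\big[\sigma([J(X),\infty))-\sigma([I(X),\infty))\big].$$
Mix the law of $J(X)$ into that of $I(X)$ with weight $\varepsilon$. This lowers $\pi$ by $n\varepsilon A(J)$. It raises the probability that the total retained loss is at most $c$ by $n\varepsilon B(J)+O(\varepsilon^2)$.

Hence the convex set of pairs $(A(J),B(J))$ misses the open positive quadrant. There are thus $a,b\ge0$, not both zero, with $aA+bB\le0$. If $J=0$ on $D$, then $B(J)$ is the probability in (3). So $a>0$, and we set $\kappa=b/a$.

The function $\Psi(r)-r$ is decreasing and left-continuous. Therefore $M(x)=\max_{[0,x]}\Psi$ exists, is increasing and is $1$-Lipschitz. Taking for $J(x)$, $x\in D$, the smallest maximizer gives $\Psi(I(x))=M(x)$ almost everywhere on $D$. Both sides are left-continuous, so equality holds throughout $D$. ∎

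Two consequences will be used repeatedly:
$$y-I(x)\le\kappa\,\sigma([I(x),y))\qquad\text{for }x\in D,\ I(x)\le y\le x,\tag{4}$$
$$I(x)\notin\big(z,\ z+\kappa\,\sigma(\{z\})\big)\qquad\text{for }x\in D,\ z\ge0.\tag{5}$$
The first follows from $\Psi(y)\le\Psi(I(x))$. The second holds because $\Psi<\Psi(z)$ on the interval shown.

### 2.2 The Solutions of the Reinsurance Optimization Problem (1)

Let $c_0=\mathrm{VaR}_\alpha(X_1+\dots+X_n)$. For a solution $f$ of (1), write $c=V(I_f)$.

**Theorem 2.2** *Suppose that Assumption A holds, that $1<c_0<n-1$, and that*
$$\inf_{q\in\mathbb Z,\ q\ge1}q^2\|qc_0\|>0.\tag{6}$$
*There are a constant $C$ and a set $\mathcal N\subset(0,\infty)$ of finite Lebesgue measure with the following property. For every loading $\beta\notin\mathcal N$, problem (1) has a solution, and every solution $f$ satisfies these three statements.*

1) *The number $c$ is irrational, and $I_f(x)\in\{\langle jc\rangle:j\in\mathbb Z\}$ for almost every $x\in[0,1]$ with $f(x)>0$.*

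2) *For every $j\in\mathbb Z$, $f$ is positive on an interval $(\langle jc\rangle,\langle jc\rangle+\varepsilon_j)$ with $\varepsilon_j>0$. For infinitely many $j$, $f(x)=x-\langle jc\rangle$ on $[\langle jc\rangle,\langle jc\rangle+\varepsilon_j)$.*

3) *The set $\{x\in[0,1]:f(x)=0\}$ is nowhere dense and has measure at least $1-C/\beta>0$.*

Almost every real number satisfies (6), and the law of $X_1+\dots+X_n$ is absolutely continuous away from the integers. So (6) holds for almost every $\alpha$ for which $c_0$ is not an integer.

The range $1<c_0<n-1$ cannot be enlarged.

**Theorem 2.3** *Suppose that Assumption A holds and that $c_0\in(0,1)\cup(n-1,n)$. For all sufficiently large $\beta$, problem (1) has a solution, and every solution has the following form on $[0,1]$.*

1) *If $n-1<c_0<n$, then $f(x)=(x-u)\mathbf 1_{\{u<x\le b\}}$, where $u=c-n+1$ and $0<u<b<1$.*

2) *If $0<c_0<1$, then $f(x)=x\mathbf 1_{\{x\le b'\}}+(x-c)\mathbf 1_{\{c<x\le b\}}$, where $0<b'<c<b<1$.*

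**Example 2.4** Take $n=3$, $p_0=0.9$, $p_1=0.02$ and $p\equiv0.08$. Let $\alpha=P(X_1+X_2+X_3>\sqrt2)\approx0.00985$. Then $c_0=\sqrt2$, and Theorem 2.2 applies.

Write $c=1+u$. Cutting losses slightly above $u$ down to $u$ keeps the retained outcome $(1,u,0)$ within the capital $c$. The retained loss now has an atom at $u$, so the outcome $(u,u,1-u)$ justifies a layer at $1-u$. Next, $(1-u,2u,0)$ justifies a layer at $2u$, and so on. For large $\beta\notin\mathcal N$, the deductibles obtained in this way begin near $0.414,\ 0.586,\ 0.828,\ 0.172,\ 0.243$.

**Remark 2.5** The effect requires the family $\mathcal L$. For $f\in\mathcal H$ we have $V(I_f)\ge c_0-nf(1)$ and $\pi(I_f)\ge np_1f(1)$. So buying no reinsurance is optimal in $\mathcal H$ as soon as $(1+\beta)p_1\ge1$.

**Remark 2.6** Large values of $\beta$ arise in cost-of-capital valuation [10]. Let $T$ be the total payment under loading $\beta'$, and let $\delta$ be the cost-of-capital rate. Minimizing $E[T]+\delta(\mathrm{VaR}_\alpha(T)-E[T])$ is problem (1) with $\beta=\beta'/\delta$.

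The first step of the mechanism needs neither a policy limit nor a large loading.

**Proposition 2.7** *Under Assumption B, problem (1) has a solution for all $\alpha$ and $\beta$. If a solution has $I_f\equiv d>0$ on a nondegenerate interval and $c<nd$, then $f$ is positive on a subinterval of $(0,d)$. In particular, a single layer with deductible $d>0$ can be optimal only if $c\ge nd$.*

## 3 Proofs

*Proof of Proposition 2.7* Existence was shown in Section 2.1. Let $I=I_f$. If $P(S_I>c)=0$, then $I$ is bounded, and retaining all sufficiently large losses in full lowers $\pi$ without raising $V$. Hence $P(S_I>c)>0$.

Choose the smallest $l$ with $P(I(X_1)+\dots+I(X_l)>c)>0$. The outcomes in which this sum exceeds $c$ and the other losses vanish give (3). Since $I$ is not the identity, $\kappa>0$. Both $0$ and $d$ are atoms of $I(X)$, and $\lfloor c/d\rfloor\le n-1$. Thus $z=c-\lfloor c/d\rfloor d\in[0,d)$ is an atom of $\sigma$. By (5), $f>0$ immediately to the right of $z$. ∎

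From now on, Assumption A holds and $c_0\notin\mathbb Z$. Constants $C$, which may change from line to line, and implied constants depend only on $n$, $\alpha$ and the law of $X$. We always take $\tau$ below a threshold depending only on these data.

Let $I$ be any optimal retention, and put
$$f(x)=x-I(x),\quad c=V(I),\quad k=\lfloor c_0\rfloor,\quad u=c-k,\quad U=\{x\in(0,1):f(x)>0\}.$$
A loss is called *free* if it lies in $(0,1)\setminus U$.

**Lemma 3.1** *We have $C^{-1}\tau\le c_0-c\le C\tau$, $\pi(I)\le C\tau^2$ and $I(1)=1$.*

*Proof* Let $S=\sum_iX_i$. Apart from atoms at integers, $S$ has a density between $C^{-1}$ and $C$ on $(0,n)$. The lower bound comes from outcomes with exactly one loss in $(0,1)$. In particular, $P(S\le c_0)=1-\alpha$.

Put $\delta=c_0-c\ge0$. Comparison with the identity gives $\pi(I)\le\tau\delta$. If $\delta>0$, Markov's inequality gives
$$C^{-1}\delta\le P(S_I\le c)-P(S\le c+\delta/2)\le P(S-S_I>\delta/2)\le2\tau.$$
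This proves both upper bounds.

For small $\varepsilon>0$, put $u'=c_0-\varepsilon-k$. Let $J=u'$ on $(u',u'+K\varepsilon]$, and let $J$ be the identity elsewhere. If the constant $K$ is large, then
$$P(S_J\le c_0-\varepsilon)\ge P(S\le c_0-\varepsilon)+p_1^kp_0^{n-1-k}P(u'<X\le u'+K\varepsilon)\ge1-\alpha.$$
Hence $\tau c\le\tau(c_0-\varepsilon)+C\varepsilon^2$. Taking $\varepsilon=\tau/(2C)$ gives the lower bound.

Finally, suppose that $\theta=I(1)<1$. Since $np_1(1-\theta)\le\pi(I)$, we have $\theta\ge1/2$. Define $J(x)=I(\theta x)/\theta$ for $x<1$, and $J(1)=1$. Then $J\le I/\theta$, so $V(J)\le c+C(1-\theta)$. Moreover,
$$\int_0^1(x-J(x))p(x)\,dx=\theta^{-2}\int_0^\theta f(y)p(y/\theta)\,dy\le\big(1+C(1-\theta)\big)\int_0^1f(y)p(y)\,dy.$$
Replacing $I$ by $J$ thus changes (2) by at most $(1-\theta)(C\tau-np_1)<0$, a contradiction. ∎

It follows that $u$ stays away from $0$ and $1$, and that $\sigma(\{u\})\ge p_1^kp_0^{n-1-k}$. Since $\pi(I)$ is small, $I>u$ on a subset of $(0,1)$ of positive measure. So (3) holds and Proposition 2.1 applies.

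Let $\sigma'$ be the part of $\sigma$ coming from outcomes in which none of $X_2,\dots,X_n$ is free.

We use the Hardy–Littlewood maximal inequality [11, Theorem 7.4] in the following form. Let $\rho$ be a finite measure, and suppose that every $x\in B$ admits $r<x$ with $x-r\le\lambda\rho([r,x))$. Then $|B|\le12\lambda\rho(\mathbb R)$.

**Lemma 3.2** *We have $C^{-1}\tau\le\kappa\le C\tau$, $|U|\le C\tau$, and*
$$y-I(x)\le2\kappa\,\sigma'([I(x),y))\qquad\text{for }x\in D,\ I(x)\le y\le x.\tag{7}$$
*If a competitor $J$ is the identity outside $U$, and $P(S_J\le c)\ge1-\alpha-t$ with $t\ge0$ sufficiently small, then*
$$\pi(I)-\pi(J)\le C\tau t.\tag{8}$$

*Proof* By (4), $f\le\kappa$. Hence $c_0-c\le n\kappa$, which bounds $\kappa$ from below. By (5), $f(x)\ge x-u$ for $u<x<\min\{1,u+\kappa\sigma(\{u\})\}$. Together with $\pi(I)\le C\tau^2$, this bounds $\kappa$ from above.

The maximal inequality and (4) now give $|U|\le C\tau$. The measure $\sigma-\sigma'$ has density at most $C$, so (4) also implies (7).

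For (8), consider the outcomes in which $X_1,X_2$ are free and the other losses lie in $\{0,1\}$ with sum $\min\{k,n-2\}$. The convolution of $\mathbf 1_{(0,1)\setminus U}$ with itself is at least $\min\{y,2-y\}-2|U|$ at $y$. So the law of $S_J$ dominates $C^{-1}$ times Lebesgue measure on a fixed neighborhood of $c_0$. Hence $V(J)\le c+Ct$, and (8) follows from optimality. ∎

The multiplier rule only compares changes on sets of small probability. To locate the deductibles exactly, the next lemma moves whole layers simultaneously.

For a finite set $Z$ with $\{0,1\}\subset Z\subset[0,1]$, let $Z^{(l)}$ be the set of sums of $l$ elements of $Z$, with repetition allowed. Put
$$B(Z)=\{x\in U:I(x)\notin Z\},\qquad m(Z)=|B(Z)|.$$

**Lemma 3.3** *Let $Z\subset Z'$ be two such sets, and suppose that*

(a) $(c-Z^{(n-1)})\cap[0,1)\subset Z'$;

(b) $Z'^{(n)}\cap(c,\ c+n\,m(Z)]=\emptyset$.

*Then $m(Z')\le C\tau\,m(Z)$.*

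*Proof* Let $\rho$ be the part of $\sigma'$ coming from outcomes in which one of $X_2,\dots,X_n$ lies in $B(Z)$. Its mass is at most $Cm(Z)$. By (a), $\sigma'$ and $\rho$ agree on $[0,1)\setminus Z'$.

For $x\in B(Z')$, let $z(x)$ be the smallest point of $Z'$ above $I(x)$. Divide $B(Z')$ into
$$B_1=\{x\in B(Z'):x\le z(x)\},\qquad B_2=\{x\in B(Z'):z(x)<x\}.$$
On $B_1$, use (7) with $y=x$ and then the maximal inequality. On $B_2$, use (7) with $y=z(x)$. This gives
$$|B_1|\le C\tau\,m(Z),\qquad 0<z(x)-I(x)\le m(Z)\quad(x\in B_2).\tag{9}$$

For $\varepsilon>0$, put $B_2^\varepsilon=\{x\in B_2:I(x)+\varepsilon\le z(x)\}$. Define a competitor by
$$J=I+\varepsilon\ \text{ on }B_2^\varepsilon,\qquad J=(I-n\varepsilon)_+\ \text{ on }B_1,\qquad J=I\ \text{ elsewhere}.$$
Consider an outcome with $S_I\le c<S_J$. Some loss lies in $B_2$. We claim that another loss is free.

Suppose that none is. Since $S_J>S_I$, no retained amount has been lowered by the full $n\varepsilon$. So $J(X_i)=0$ whenever $X_i\in B_1$. Put $\zeta_i=z(X_i)$ if $X_i\in B_2$, and $\zeta_i=J(X_i)$ otherwise. Then every $\zeta_i$ lies in $Z'$, and (9) gives
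$$c<S_J\le\sum_i\zeta_i\le S_I+n\,m(Z)\le c+n\,m(Z).$$
This contradicts (b) and proves the claim.

The outcome also satisfies $c-n\varepsilon<S_I\le c$. Integrating first over the free loss, we obtain $P(S_I\le c<S_J)\le C\varepsilon|B_2|$. For small $\varepsilon$, (8) now yields
$$n\varepsilon\big(P(X\in B_2^\varepsilon)-nP(X\in B_1)\big)\le C\tau\varepsilon|B_2|.$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $\tau$ is small, $|B_2|\le C|B_1|$, and (9) finishes the proof. ∎

*Proof of Theorem 2.3* Take $Z=Z'=\{0,u,1\}$, and note that $m(Z)\le C\tau$.

If $c_0<1$, then $u=c$. The points in (a) are $0$ and $c$, and a sum in $Z^{(n)}$ exceeding $c$ is at least $\min\{2c,1\}$. If $c_0>n-1$, the only point in (a) is $u$, and the only sum exceeding $c$ is $n$.

In both cases Lemma 3.3 gives $m(Z)\le C\tau m(Z)$, so $m(Z)=0$. By left-continuity, $B(Z)$ is empty. Thus $I(x)\in\{0,u,x\}$ for every $x$. Since $I$ is increasing and $f\le\kappa$, we have $I=0$ on an interval $[0,b']$, $I=u$ on an interval $[u,b]$, and $I(x)=x$ elsewhere. Here $b'\le\kappa$ and $b-u\le\kappa$. In particular, $I$ is left-continuous at $1$.

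By (5), $b>u$. If $c_0<1$, then $c$ is an atom of $I(X)$, so $\sigma(\{0\})>0$, and (5) gives $b'>0$. If $c_0>n-1$, then $\sigma$ is carried by $[u,\infty)$, and (4) gives $b'=0$. ∎

For the rest of the paper, assume the hypotheses of Theorem 2.2. Fix
$$s=2n+12,\qquad \gamma\in(0,1)\ \text{ with }\ \|qc_0\|\ge2\gamma q^{-2}\ \text{ for all }q\ge1.$$
Call $c$ *$Q$-regular* if $\|qc\|\ge\gamma q^{-s}$ for $1\le q\le Q$, and *regular* if this holds for every $Q$. Put
$$z_j=\langle jc\rangle,\qquad Z_N=\{z_j:|j|\le N\}\cup\{1\},\qquad m_N=m(Z_N).$$

**Lemma 3.4** *If $c$ is $Q$-regular, then $m_N\le C\tau N^{-2s}$ for $1\le N\le Q/(2n)$.*

*Proof* The pair $Z_N\subset Z_{nN}$ satisfies (a), because $(n-1)N+1\le nN$. Each element of $Z_{nN}^{(n)}-c$ is congruent modulo $1$ to some $jc$ with $|j|\le2n^2N$. If $2n^2N\le Q$, every positive element is therefore at least $\gamma(2n^2N)^{-s}$. In that case, for small $\tau$, the inequality $m_N\le|U|N^{-2s}$ implies (b), and Lemma 3.3 gives $m_{nN}\le n^{-2s}m_N$.

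Starting from $m_1\le|U|$, we obtain $m_{n^l}\le|U|n^{-2sl}$ whenever $2n^{l+1}\le Q$. The lemma follows because $m_N$ decreases in $N$. ∎

**Lemma 3.5** *If $c$ is regular, then $I$ is left-continuous at $1$, and statements 1)–3) of Theorem 2.2 hold.*

*Proof* A regular number is irrational, and $m_N\to0$ by Lemma 3.4. This proves 1). We divide the rest into three steps.

*Step 1. Location of $U$.* On $[0,1)$ we can write $\sigma'=\sum_ja_j\delta_{z_j}$, where $\sum_{|j|>nN}a_j\le Cm_N$. Hence $\sum_{|j|\ge|i|}a_j\le C(1+|i|)^{-2s}$ for all $i$.

Given $x\in U$, choose $i$ of smallest modulus with $z_i\in[I(x),x)$. By (7), for a constant $C_1$,
$$0<x-z_i\le x-I(x)\le w_i:=C_1\tau(1+|i|)^{-2s}.\tag{10}$$
If $I(1-)<1$, only finitely many $i$ occur in (10) as $x\uparrow1$. Then $1-z_i\le w_i$ for some $i$. This is impossible for small $\tau$, since $1-z_0=1$ and $1-z_i\ge\gamma|i|^{-s}$ for $i\ne0$. So $I$ is left-continuous at $1$.

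*Step 2. Few orbit points lie in $U$.* Call $j$ *covered* if $z_j\in U$. Put $L=(\gamma/(C_1\tau))^{1/s}$, which is large. By regularity, distinct indices whose points lie in $[z_i,z_i+w_i]$ differ by at least
$$L_i=(\gamma/w_i)^{1/s}=L(1+|i|)^2.$$
One such index is $i$ itself, so all the others have modulus at least $L_i/2$. At most $4N/L_i$ of these others lie in $[-N,N]$. Summing over $i$ and using (10), we get
$$\#\{j:|j|\le N,\ j\text{ is covered}\}\le12N/L\qquad(N\ge1).\tag{11}$$

*Step 3. Every orbit point is an atom of $\sigma$.* If $\sigma(\{z_j\})>0$ and $j$ is not covered, then (5) and monotonicity give $I=z_j$ on an interval starting at $z_j$. So $z_j$ is an atom of $I(X)$. In the other direction,
$$a,b\text{ atoms of }I(X)\quad\Longrightarrow\quad\sigma(\{1+u-a-b\})>0.\tag{12}$$
Indeed, since $1\le k\le n-2$, the $n-1$ retained amounts can be $a$, $b$, then $k-1$ ones and $n-k-2$ zeros.

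We prove $\sigma(\{z_j\})>0$ by induction in the order $j=1,-1,2,-2,\dots$. For $j=1$, take $(a,b)=(0,1)$.

Suppose first that $|j|<L/12$. By (11), no earlier index is covered. For $j<0$, take $(a,b)=(z_{-j},u)$. For $j\ge2$, take $a=z_{1-j}$ and the value $b\in\{0,1\}$ for which $1+u-a-b\in[0,1)$.

Now let $|j|\ge L/12$. There are $|j|-2$ consecutive integers $i$ such that both $i$ and $i'=1-j-i$ are nonzero and have modulus less than $|j|$. We look for one with
$$0<1+u-z_j-z_i<1.\tag{13}$$
This asks that $z_i$ lie in a given subinterval of $(0,1)$ of length at least $\min\{u,1-u\}\ge\|c_0\|/2$. Since $c_0$ is irrational and $c$ is close to $c_0$, there is a constant $Q_0$ such that any $Q_0$ consecutive points $z_i$ meet every such interval.

So at least $\lfloor(|j|-2)/Q_0\rfloor$ candidates satisfy (13). By (11), at most $24|j|/L$ of them have $i$ or $i'$ covered. As $L$ is large, a candidate remains. Its points $z_i$ and $z_{i'}$ are atoms of $I(X)$, and (13) gives $1+u-z_i-z_{i'}=z_j$. Now (12) completes the induction. For $j=0$, use $(a,b)=(u,1)$.

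Statement 2) follows from (5), because infinitely many indices are uncovered by (11). The points $z_j$ are dense, so $U$ contains a dense open subset of $(0,1)$. Together with $|U|\le C\tau$, this proves 3). ∎

It remains to show that few loadings lead to an irregular $c$. Suppose that $c$ is not regular. Let $q$ be the smallest positive integer with $\|qc\|<\gamma q^{-s}$, and let $a$ be the integer nearest to $qc$. We say that $I$ has *type* $(a,q)$. From $2\gamma q^{-2}\le\|qc_0\|\le Cq\tau+\gamma q^{-s}$ we obtain
$$|c-a/q|<q^{-s-1},\qquad \tau\ge C^{-1}q^{-3}.\tag{14}$$
In particular, $q$ is large when $\tau$ is small.

The next lemma says that the capital can be moved in either direction at nearly the same marginal price. It is proved in the appendix.

**Lemma 3.6** *Let $I$ have type $(a,q)$. There is a real number $\Lambda$ such that, for each of $h=\pm q^{-s}$, some competitor $J$ satisfies*
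$$V(J)\le c+h,\qquad \pi(J)\le\pi(I)+\Lambda h+Cq^{2n+3}h^2.$$

*Proof of Theorem 2.2* Let $I$ and $I'$ be optimal for two small values $\tau$ and $\tau'$, and suppose that both have type $(a,q)$. Put $c'=V(I')$. Apply Lemma 3.6 to $I$, and write $e=Cq^{2n+3}h^2$.

Optimality of $I$ gives $0\le(\tau+\Lambda)h+e$ for both signs of $h$. Hence $|\tau+\Lambda|\le e/|h|$. Next, add the inequalities
$$\tau c+\pi(I)\le\tau c'+\pi(I'),\qquad \tau'c'+\pi(I')\le\tau'(c+h)+\pi(I)+\Lambda h+e.$$
The result is $(\tau'-\tau)(c'-c)\le(\tau'+\Lambda)h+e$. By (14), $|c-c'|\le|h|/2$, so
$$|\tau'+\Lambda|\le e/|h|+|\tau-\tau'|/2.$$
It follows that $|\tau-\tau'|\le4e/|h|\le Cq^{-9}$. By (14) again, the corresponding loadings satisfy
$$|\beta-\beta'|=\frac{|\tau-\tau'|}{\tau\tau'}\le Cq^{-3}.$$

Thus the large loadings that admit an optimal retention of type $(a,q)$ lie in an interval of length $Cq^{-3}$. For each $q$ there are at most $nq+1$ values of $a$, so these intervals have finite total length. Let $\mathcal N$ be their union, together with the bounded interval of loadings for which $\tau$ is not below our threshold.

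For $\beta\notin\mathcal N$, every optimal retention has a regular $c$. By Lemma 3.5, the optimal retentions are then exactly those of the solutions of (1), and they satisfy 1)–3). ∎

## 4 Conclusions

The finite layer structure found in [4] does not extend to portfolios of independent policies, even for VaR. Under Assumption A and for large loadings, a common treaty needs one layer when $n-1<c_0<n$ and two when $0<c_0<1$. For almost every intermediate $c_0$ it needs infinitely many, apart from a set of loadings of finite measure.

These results concern the form of exact optimizers. By Lemma 3.4 the layers of high index are very thin, so we do not claim that they matter financially. We have not estimated the loading threshold numerically. Integer values of $c_0$, and the full structure for small or exceptional loadings, are not treated.

## References

[1] Gajek L and Zagrodny D, Reinsurance arrangements maximizing insurer's survival probability, *Journal of Risk and Insurance*, 2004, **71**(3): 421–435.

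[2] Kaluszka M, Truncated stop loss as optimal reinsurance agreement in one-period models, *ASTIN Bulletin*, 2005, **35**(2): 337–349.

[3] Chi Y and Tan K S, Optimal reinsurance under VaR and CVaR risk measures: A simplified approach, *ASTIN Bulletin*, 2011, **41**(2): 487–509.

[4] Zheng Y, Cui W, and Yang J, Optimal reinsurance under distortion risk measures and expected value premium principle for reinsurer, *Journal of Systems Science and Complexity*, 2015, **28**: 122–143.

[5] Cai J and Wei W, Optimal reinsurance with positively dependent risks, *Insurance: Mathematics and Economics*, 2012, **50**(1): 57–63.

[6] Guerra M and de Moura A B, Reinsurance of multiple risks with generic dependence structures, arXiv:2009.12274.

[7] Acciaio B, Albrecher H, and García Flores B, Optimal reinsurance from an optimal transport perspective, arXiv:2312.06811.

[8] Boonen T J, Han X, Liu P, and Wang J, Pareto-optimal reinsurance under dependence uncertainty, arXiv:2512.11430.

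[9] Arnold V I, Small denominators I: Mappings of the circle onto itself, *Izv. Akad. Nauk SSSR Ser. Mat.*, 1961, **25**: 21–86.

[10] Chi Y, Reinsurance arrangements minimizing the risk-adjusted value of an insurer's liability, *ASTIN Bulletin*, 2012, **42**(2): 529–557.

[11] Rudin W, *Real and Complex Analysis*, 3rd edition, McGraw-Hill, New York, 1987.

## 5 Appendix

*Proof of Lemma 3.6* We discard the layers of high index, move the others together with the capital, and then restore the probability constraint.

*Step 1. Truncation.* Put $N=\lfloor q/(4n)\rfloor$. Since $c$ is $(q-1)$-regular, Lemma 3.4 gives $m_N\le Cq^{-2s}$. Let $K(x)=x$ on $B(Z_N)$, and let $K=I$ elsewhere.

Each set $U_j=\{x\in U:I(x)=z_j\}$ is an interval. So $[0,1]$ is divided into at most $q$ *cells*: the points $0$ and $1$, the intervals $U_j$ with $|j|\le N$, and the remaining intervals. On the last kind, which we call *identity cells*, $K(x)=x$. On every other cell, $K$ is a constant in $Z_N$.

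*Step 2. Deformation.* Minimality of $q$ implies that $a/q$ is in lowest terms. By (14), $\|jc\|\ge1/(2q)$ for $0<|j|<q$. Hence there is a $1$-periodic piecewise linear function $v$ with
$$v(z_j)=j\quad(|j|\le nN+1),\qquad |v|\le q,\qquad |v'|\le2q^2.$$
For $|h|\le q^{-s}$, the map $T(x)=x+hv(x)$ is an increasing homeomorphism of $\mathbb R$ that fixes the integers. By construction,
$$c+h-\sum_{i=1}^lT(r_i)=T\Big(c-\sum_{i=1}^lr_i\Big)\qquad(0\le l\le n,\ r_i\in Z_N).\tag{15}$$
If $J$ is a competitor, so is $J^h=T\circ J\circ T^{-1}$. Put
$$F(J,h)=P(S_{J^h}\le c+h),\qquad \Pi(J,h)=\pi(J^h).$$
We claim that there are $d_1,d_2$, independent of $h$, with $|d_1|\le Cq^{n+1}$ and
$$F(K,h)=F(K,0)+d_1h+O(q^{n+2}h^2),\qquad \Pi(K,h)=\Pi(K,0)+d_2h+O(q^{n+2}h^2).\tag{16}$$

Split $F(K,h)$ into at most $q^n$ terms according to the cells containing the points $T^{-1}(X_i)$. Suppose that $A_1,\dots,A_l$ are the identity cells in one term, listed with repetition. By (15), this term is the product of the probabilities $P(X\in T(A))$ for the other cells $A$, multiplied by
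$$H=\int_{T(A_1)\times\dots\times T(A_l)}\mathbf 1_{\{x_1+\dots+x_l\le T(t)\}}\prod_{i=1}^lp(x_i)\,dx_i,$$
where $t$ does not depend on $h$. All endpoints, and $T(t)$, are affine in $h$ with slopes of modulus at most $q$. The probability of a subinterval of $(0,1)$ has bounded Lipschitz derivatives in its endpoints. For $H$ there are three cases.

- If $l=0$, then $H=\mathbf 1_{\{T(t)\ge0\}}=\mathbf 1_{\{t\ge0\}}$ is constant.
- If $l=1$, then $H$ is the probability of the interval $T(A_1\cap(-\infty,t])$.
- If $l\ge2$, then $H$ has bounded Lipschitz derivatives in the endpoints and the threshold. An endpoint derivative is $\pm p$ at that endpoint times an integral of the same kind in dimension $l-1\ge1$, which is Lipschitz in all its arguments. The threshold derivative is a convolution of at least two functions $p\mathbf 1_{T(A_i)}$. These are uniformly bounded and have uniformly bounded variation, so the convolution is Lipschitz in the threshold and the endpoints.

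Each term therefore has an $h$-derivative bounded by $Cq$, with Lipschitz constant $Cq^2$. The same holds for the terms of
$$\Pi(K,h)=n\sum_{|j|\le N}\int_{T(U_j)}(x-T(z_j))p(x)\,dx.$$
This proves (16). From now on, $h=\pm q^{-s}$.

*Step 3. An adjustment at marginal price $\kappa$.* Put $\eta=\kappa\sigma(\{u\})$. Lemma 3.2 and (14) give $\eta\ge C^{-1}q^{-3}$. Let $x_*=\sup\{x<1:I(x)\le u\}$. By (4), (5) and left-continuity,
$$r_-:=I(x_*)\le u,\qquad u+\eta\le r_+:=I(x_*+)\le x_*\le u+\kappa.$$
Recall that $M(x)=\Psi(I(x))$ is increasing and $1$-Lipschitz, and that $\Psi(r)-r$ is decreasing. We have $\Psi(r_-)=M(x_*)$. Letting $x\downarrow x_*$ in $\Psi(r_+)\ge M(x)-(I(x)-r_+)$ gives $\Psi(r_+)\ge M(x_*)$.

For $|y|<\eta$, let $W_y\subset(u,1)$ be the open interval between $x_*$ and $x_*+y$. On $W_y$ define
$$R(x)=r_-\quad\text{if }y>0,\qquad R(x)=\min\{x,r_+\}\quad\text{if }y<0.$$
The facts just listed show that
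$$\Psi(R(x))\ge\Psi(I(x))-|y|\qquad(x\in W_y).\tag{17}$$
Put
$$\Delta(y)=n\int_{W_y}\big(\sigma([R(x),\infty))-\sigma([I(x),\infty))\big)p(x)\,dx.$$
On $W_y$ we have $R\le u<I$ if $y>0$, and $I\le u<R$ if $y<0$. Since $\sigma(\{u\})\ge C^{-1}$, the continuous function $\Delta$ satisfies $\Delta(y)/y\ge C^{-1}$ for $y\ne0$.

Let $K_y=R$ on $W_y$, and let $K_y=K$ elsewhere. Outside $W_y$, this competitor differs from $I$ on a set of measure $O(h^2)$. Expanding the $n$-fold convolution and using (17), we obtain
$$F(K_y,0)=F(I,0)+\Delta(y)+O(y^2+h^2),\qquad \Pi(K_y,0)\le\pi(I)+\kappa\Delta(y)+O(y^2+h^2).\tag{18}$$

*Step 4. Combining the two changes.* We claim that
$$F(K_y,h)-F(K,h)=F(K_y,0)-F(K,0)+O(y^2+q^2|hy|),\tag{19}$$
and that the same holds for $\Pi$.

The variables $Y_i=T^{-1}(X_i)$ have the same atoms as $X_i$. Their density on $(0,1)$ is $p(T(x))T'(x)=p(x)(1+O(q^2|h|))$. The claim for $\Pi$ follows from
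$$\Pi(K_y,h)-\Pi(K,h)=n\int_{W_y}\big(T(K(x))-T(R(x))\big)p(T(x))T'(x)\,dx.$$

For $F$, write $F(J,h)=P\big(\sum_iT(J(Y_i))\le c+h\big)$. Only outcomes with a coordinate in $W_y$ contribute to the left side of (19). Replacing the $Y_i$ by the $X_i$ therefore changes it by $O(q^2|hy|)$. Outcomes with two or more coordinates in $W_y$ have probability $O(y^2)$.

Consider the outcomes with exactly one coordinate in $W_y$, and let $J\in\{K,K_y\}$. If no other coordinate lies in an identity cell, then (15) and the monotonicity of $T$ show that
$$\sum_iT(J(X_i))\le c+h\quad\Longleftrightarrow\quad S_J\le c.$$
If another coordinate does lie in an identity cell, the two inequalities can disagree only when $|S_J-c|\le Cq|h|$. Integrating first over that coordinate bounds the probability of disagreement by $O(q|hy|)$. This proves (19).

Finally, choose $y$ so that
$$\Delta(y)=-d_1h+q^{2n+3}h^2.$$
The right side is $O(q^{n+1}|h|)$, which is $o(q^{-3})$. So for large $q$ such a $y$ exists, with $|y|\le Cq^{n+1}|h|<\eta$. All errors in (16), (18) and (19) are then $O(q^{2n+2}h^2)$. Consequently, for large $q$,
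$$F(K_y,h)\ge F(I,0)+(q-C)q^{2n+2}h^2\ge1-\alpha,$$
$$\Pi(K_y,h)\le\pi(I)+(d_2-\kappa d_1)h+Cq^{2n+3}h^2.$$
The lemma holds with $J=(K_y)^h$ and $\Lambda=d_2-\kappa d_1$. ∎
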